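\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{1ex}{1ex}\par\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Charging for priority by queue length: optimal worst-equilibrium revenue at low loads and in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An operator sells preemptive priority to identical customers in a two-class $M/M/1$ queue with utilization $\rho$, and counts on the worst equilibrium. We let the price and the message given to an arrival depend, in an arbitrary random way, on the current number in the system, but not on time or on other customers' decisions. The queue may be shown or hidden. We construct a deterministic tariff under which all customers buy in the unique equilibrium. At every load it earns more than the optimal random price of Haviv and Winter. Up to an arbitrarily small loss, it collects the full value of priority when $\rho\le1/2$, which no mechanism in the class can do when $\rho>1/2$. Our main result is that the tariff is asymptotically optimal in the class as $\rho\to1$. With unit service rate and waiting cost, the optimal revenue per customer is asymptotic to $(1-\rho)^{-3/2}$, whereas the random price earns $-\log(1-\rho)/(1-\rho)$.
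\end{abstract}

\section{Introduction}

An airport that sells access to a fast security lane knows how many passengers are waiting when it makes each offer. So does a computing center that sells urgent processing. Such an operator may display this number, hint at it or keep it secret, and may let the price move with it. This paper asks how much these options are worth.

The difficulty in selling priority is that its value grows with the number of others who buy it. A high price therefore admits an equilibrium in which all buy alongside one in which none do; see \cite{HH03}, pp.~83--85. Haviv and Winter \cite{HW} proposed to judge a mechanism by its worst equilibrium, and found the best random price for an unobservable $M/M/1$ queue. Customers who draw low prices buy in any case, which induces those with higher prices to follow. With unit service rate and waiting cost, this lottery earns $-\log(1-\rho)/(1-\rho)$ per customer. An operator who could pick the equilibrium would earn $\rho/(1-\rho)^2$, which we call the full value of priority.

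The lottery is an instance of the divide-and-conquer contracts of \cite{Segal} and \cite{Winter}. For the role of information in such contracts see \cite{HLR} and \cite{MOT}. What makes the problem of \cite{HW} hard is that no offer is contingent on the decisions of other customers. We keep this restriction, and also the stationarity of the mechanism. The total number in the system is unaffected by who buys priority, so the operator can use it without violating either. We allow every rule that draws a price and a message from a distribution depending on this number, and we let the operator show or hide the two queues.

Let $R^*$ be the supremum of the worst-equilibrium revenue over this class, for identical customers. We prove that
\[
R^*=\frac{\rho}{(1-\rho)^2}\ \text{ if and only if }\ \rho\le\frac12,
\qquad\text{and}\qquad
\lim_{\rho\to1}\,(1-\rho)^{3/2}R^*=1 .
\]
One explicit deterministic tariff achieves both values, up to an arbitrarily small loss. It beats the lottery at every load, and by an unbounded factor in heavy traffic. Even a flat price, with the queues shown, earns a fraction $\sqrt{2/(\pi e)}\approx0.48$ of $R^*$ in the limit. We do not determine $R^*$ exactly for a fixed $\rho>1/2$.

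The observable queue with a flat priority price goes back to \cite{AY} and \cite{HH97}, where its threshold equilibria are derived. Our tariff is built from the value of priority to the marginal customer in their analysis. In \cite{Al} the number of classes and their prices are optimized, and in \cite{WCW} the observable and unobservable queues are compared under a flat price when customers may balk. For flat priority prices with general service times or heterogeneous customers see \cite{CS}, \cite{CWX} and \cite{GW}. Prices and signals that depend on the queue length are studied in \cite{CF} and \cite{LI}, respectively, for the decision whether to join. We know of no earlier bound on what these instruments can guarantee in the sale of priority, beyond the full value.

Most of the work lies in the heavy-traffic upper bound. Its first step ranks customers by the round of iterated reasoning in which they can be induced to buy, an idea taken from \cite{Segal}, \cite{HLR} and \cite{MOT}. We then have to bound the revenue of every ranking. Over short ranges of queue lengths we rotate closed paths of the queue-length process, in the spirit of \cite{Spitzer}. Over long ranges we show that it is best to win over first the customers who find the longest queues.

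Section~2 gives the model and two general lemmas. Section~3 presents the tariff, proves the optimality results and treats flat prices. Section~4 extends the order of magnitude to heterogeneous customers.

\section{The model}

Customers arrive at a single server according to a Poisson process with rate $\rho<1$. Service times are exponential with mean one, and a unit of time in the system costs one. (For service rate $\mu$, divide all prices and revenues by $\mu$.) Waiting times include service. Everybody joins, and decides on arrival whether to be a premium or an ordinary customer. Premium customers have preemptive priority, each class is served in order of arrival, and the ordinary class is free. Write
\[
u=\frac1{1-\rho},\qquad f(0)=\rho u=u-1,\qquad f(1)=\rho u^2 .
\]
As in \cite{HW}, $f(0)$ and $f(1)$ are the values of priority to an uninformed customer when nobody else buys and when everybody else does. The mean busy period is $u$.

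We generate the queue from the arrival process and an independent rate-one Poisson process of potential service completions. The number in the system, $N(t)$, is then the same whatever the customers decide. The number $N$ found by an arrival equals $n$ with probability $w_n=\rho^n/u$, and $\E(N+1)=u$.

A \emph{mechanism} consists of distributions $\sigma_0,\sigma_1,\dots$ on a measurable space of messages, a measurable price $p(s)\ge0$ for each message $s$, and a regime. An arrival who finds $n$ customers receives an independent draw $s$ from $\sigma_n$ and may buy priority for $p(s)$. In the \emph{unobservable} regime he learns only $s$. In the \emph{observable} regime he also sees the numbers $(i,j)$ of premium and ordinary customers, and we regard $n=i+j$ as part of $s$. The lottery of \cite{HW} is unobservable, with $\sigma_n$ independent of $n$.

A strategy gives the probability of buying as a function of one's information. It is an \emph{equilibrium} if, in the steady state it induces, it is a best response for almost every message. In the observable regime this is required at every $(i,j)$. We impose no tie-breaking rule. The \emph{guarantee} of a mechanism is the infimum of the mean payment per customer over its equilibria, and $R^*$ is the supremum of the guarantees.

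Tag an ordinary customer, and let $Y(t)$ count the ordinary customers who have arrived after him by time $t$. They are the only ones behind him. Hence
\begin{equation}\label{leave}
\text{he leaves at the first time $t$ at which } N(t)=Y(t),
\end{equation}
and $N(t)>Y(t)$ until then. For $q=(q_0,q_1,\dots)$, let $T_n(q)$ be his mean waiting time if he finds $n$ customers and each later arrival who finds $k$ buys independently with probability $q_k$. By (\ref{leave}), $T_n(q)$ does not depend on the classes of those he finds, is nondecreasing in $q$, and is at most $(n+1)u$. It is continuous under coordinatewise convergence of $q$. To see this, generate the decisions from common uniform variables, note that a busy period contains finitely many of them, and use dominated convergence.

\begin{lemma}\label{cap}
In every equilibrium the revenue is at most
\[
\E\min\{p(s),\,f(0)\E(N+1\mid s)\}.
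\]
In particular, $R^*\le f(1)$.
\end{lemma}

\begin{proof}
Given $s$, the expected total cost is at most $p(s)+\E(N+1\mid s)$ if one buys, and at most $u\E(N+1\mid s)$ if one does not. The equilibrium cost is at most the smaller of the two. Its mean is the revenue plus the mean waiting time, and by Little's law the latter is $u=\E(N+1)$.
\end{proof}

The next lemma supplies bad equilibria. For a set $B$ of messages, put $q^B_n=\sigma_n(B)$.

\begin{lemma}\label{trap}
If $p(s)>\E(T_N(q^B)\mid s)-1$ for almost every $s\notin B$, then there is an equilibrium in which only customers with messages in $B$ buy. In particular, every mechanism has an equilibrium.
\end{lemma}

\begin{proof}
Let $\nu$ be the distribution of $s$ or, in the observable regime, of $(s,j)$ with $j$ uniform on $\{0,\dots,n\}$. The strategies that vanish outside $B$ form a convex, weak* compact subset of $L^\infty(\nu)$. A strategy $b$ affects waiting times only through the purchase probabilities at the states $(i,j)$, and these are weak* continuous in $b$. Consider the mean time saved by buying, given $n$ or, in the observable regime, given $(i,j)$. It lies in $[0,(n+1)u]$ and, by the argument above, is continuous in these probabilities.

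Let $\Gamma_b$ be the expected saving less the price, as a function of one's information, truncated below at $-1$. By dominated convergence $b\mapsto\Gamma_b$ is continuous into $L^1(\nu)$. So $\int b'\Gamma_b\,d\nu$ is jointly continuous, and it is linear in $b'$. By the fixed point theorem of \cite{Gl}, some $b$ maximizes it over $b'$. This $b$ is a best response to itself on $B$.

Under $b$ everybody outside $B$ is ordinary. By (\ref{leave}), an ordinary customer who finds $n$ then waits at most $T_n(q^B)$ on average, while a premium one waits at least $1$. Hence not buying is a best response outside $B$.
\end{proof}

\section{Profit maximization: Homogeneous customers}

Consider the number of arrivals minus the number of potential completions, from time zero until the $(n+1)$st potential completion. Let $a_n$ be the expected maximum of this process, and define
\begin{equation}\label{tariff}
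v_n=n+ua_n,\qquad p_n=\min\{(n+1)f(0),\,v_n\}.
\end{equation}
Let $S_l$ be the number of arrivals during $l$ service times, minus $l$. Separating the first service and using the Kac--Spitzer formula for the expected maximum of a random walk \cite{Spitzer}, we get
\begin{equation}\label{kac}
a_n=\rho+\E\max_{0\le l\le n}S_l=\rho+\sum_{l=1}^n\frac{\E S_l^+}{l}.
\end{equation}
Since $\E(S_l/l\mid S_{l+1})=S_{l+1}/(l+1)$, Jensen's inequality shows that the summands are nonincreasing. Thus $v_n$ is increasing and concave, and $v_0=f(0)$.

\begin{theorem}\label{unique}
Let $0<\epsilon<1$. In the observable regime, charge a customer who finds $n$ in the system $\min\{(1-\epsilon)p_n,1/\epsilon\}$. Then ``all buy'' is the unique equilibrium.
\end{theorem}

\begin{proof}
Fix $j$ and suppose that everybody who finds more than $j$ ordinary customers buys. We claim that, whatever the others do, priority saves a customer who finds $(i,j)$ at least
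\begin{equation}\label{saving}
if(0)+v_j .
\end{equation}

Let him stay ordinary. Compare the system with the \emph{threshold system}, driven by the same Poisson processes, in which a later arrival is ordinary exactly when he finds at most $j$ ordinary customers. Let $A,\Pi,Y$ and $D$ count arrivals, potential completions, ordinary arrivals and ordinary departures after his arrival, and use stars for the threshold system. While he is present, $D$ counts the potential completions that find no premium customer, so
\[
D(t)=\max_{x\le t}\big(\Pi(x)-i-A(x)+Y(x)\big)^+ .
\]
Hence, until he leaves one of the systems, $Y\le Y^*$ on $[0,t]$ implies $D(t)\le D^*(t)$. The inequality $Y\le Y^*$ could first fail only at an arrival who finds $Y=Y^*$ and stays ordinary. This arrival finds $j+1+Y-D\le j$ ordinary customers. He finds no more of them in the threshold system, so he is ordinary there too. Thus $D\le D^*$ throughout, and our customer leaves no earlier than in the threshold system.

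In the threshold system premium customers are present only while $j+1$ ordinary ones are. Each of the $i$ initial premium customers, and each arrival who finds $(0,j+1)$, starts a period of mean $u$ in which all arrivals buy. Deleting these periods leaves an $M/M/1/(j+1)$ queue that starts full and runs for $j+1$ services. The number of arrivals it blocks is the maximum of arrivals minus completions, whose mean is $a_j$. The mean waiting time is therefore $iu+j+1+ua_j$. Buying reduces it to $i+1$, which proves the claim.

For fixed $n=i+j$, expression (\ref{saving}) is concave in $j$. It equals $(n+1)f(0)$ at $j=0$ and $v_n$ at $j=n$. So it is at least $p_n$, which exceeds the price. A customer who finds $j>1/\epsilon$ ordinary customers saves at least $j$, and buys regardless of the others. Downward induction on $j$ now shows that in an equilibrium everybody buys. The claim also shows that ``all buy'' is an equilibrium.
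\end{proof}

As $\epsilon\to0$ the revenue tends to $R=\sum_nw_np_n$, and so $R^*\ge R$. The lottery of \cite{HW} earns $u\log u$.

\begin{theorem}\label{revenue}
If $\rho\le1/2$ then $R=f(1)$. If $\rho\ge(\sqrt5-1)/2$ then
\[
R=f(0)+u\Big(\sqrt{u-\tfrac34}-\tfrac12\Big).
\]
For every $\rho\in(0,1)$,
\[
R\ \ge\ \sqrt{f(0)f(1)}=\frac{\rho}{(1-\rho)^{3/2}}\ >\ u\log u .
\]
\end{theorem}

\begin{proof}
Note that $v_n\ge n+f(0)$ and $\sqrt{f(0)f(1)}=f(0)\sqrt u$. If $\rho\le1/2$ then $f(0)\le1$, so $p_n=(n+1)f(0)$ and $R=f(1)$. If $1/2<\rho\le3/4$ then $p_n\ge n+f(0)$, so $R\ge2f(0)\ge f(0)\sqrt u$.

Let $\rho\ge(\sqrt5-1)/2$. By (\ref{kac}), $v_1-v_0=1+u\rho^2/(1+\rho)\le f(0)$. Concavity gives $p_n=v_n$ for all $n$, so $R=f(0)+u\bar a$ with $\bar a=\sum w_na_n$. When $n$ is drawn from $w$, each completion is the last with probability $1-\rho$. Thus $\bar a$ is the mean maximum of a walk that moves up at rate $\rho$, moves down at rate $\rho$, and stops at rate $1-\rho$. This walk reaches height $k$ with probability $z^k$, where $(1+\rho)z=\rho+\rho z^2$. Hence $\bar a=z/(1-z)$ and
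\[
\bar a(\bar a+1)=\frac{z}{(1-z)^2}=u-1 .
\]
This gives the formula for $R$. It also gives $\sqrt u\le1+\bar a$, so $f(0)\sqrt u\le R$. The final inequality of the theorem is $\log u<\sqrt u-1/\sqrt u$, which holds for $u>1$.
\end{proof}

\noindent{\bf Remark.} Some values are as follows.
\begin{center}
\begin{tabular}{l|rrrrr}
$\rho$ & 0.5 & 0.8 & 0.9 & 0.99 & 0.999\\ \hline
lottery, $u\log u$ & 1.39 & 8.05 & 23.0 & 461 & 6908\\
tariff, $R$ & 2 & 11.81 & 34.4 & 1045 & 32110\\
full value, $f(1)$ & 2 & 20 & 90 & 9900 & 999000
\end{tabular}
\end{center}

The following theorem is our main result.

\begin{theorem}\label{main}
For the class of mechanisms defined in Section~2:
\begin{enumerate}
\item[(a)] If $\rho\le1/2$ then $R^*=R=f(1)$.
\item[(b)] If $\rho>1/2$ then $R^*<f(1)$.
\item[(c)] As $\rho\to1$, both $R^*$ and $R$ are asymptotic to $(1-\rho)^{-3/2}$.
\end{enumerate}
\end{theorem}

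\noindent{\bf Remark.} Parts (b) and (c) do not cover mechanisms that use the calendar or the history, or that react to customers' decisions. The last restriction is clearly needed. Suppose that priority is free whenever an ordinary customer is present, and otherwise costs slightly less than $(n+1)f(0)$. By (\ref{saving}) with $j=0$ everybody buys, and the revenue is close to $f(1)$.

\medskip
Part (a) follows from Lemma~\ref{cap} and Theorem~\ref{revenue}. Parts (b) and (c) are proved in the next two subsections.

\subsection{The ranking approach}

A \emph{ranking} is a sequence $F=(F_0,F_1,\dots)$ of continuous distribution functions. A customer who finds $n$ draws a rank from $F_n$. Writing $F(r)=(F_n(r))_{n\ge0}$, define
\[
V(F)=\sum_{n\ge0}w_n\int T_n(F(r))\,dF_n(r).
\]
This is the mean waiting time of an ordinary customer when the later arrivals who buy are exactly those whose rank is smaller than his.

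\begin{lemma}\label{rank}
For every mechanism one can assign ranks, as a function of the message and an independent uniform variable, such that the resulting $F$ is a ranking and the following hold. In some equilibrium only customers of rank at most $1$ buy, and for each $r\le1$,
\begin{equation}\label{rankbound}
\E(p(s);\ \mathrm{rank}\le r)\le\sum_nw_n\int_0^rT_n(F(x))\,dF_n(x).
\end{equation}
Consequently $R^*\le\sup_FV(F)$.
\end{lemma}

\begin{proof}
Let $B_0=\emptyset$,
\[
B_{l+1}=B_l\cup\{s:\ p(s)\le\E(T_N(q^{B_l})\mid s)\},
\]
and $B=\bigcup_l B_l$. By monotone convergence, $p(s)\ge\E(T_N(q^B)\mid s)$ for almost every $s\notin B$. Lemma~\ref{trap} gives an equilibrium in which only customers in $B$ buy.

Give a message in $B_{l+1}\setminus B_l$ a rank uniform on $(1-2^{-l},1-2^{-l-1})$, and a message outside $B$ a rank uniform on $(1,2)$. Each $F_n$ is then continuous. If $s\in B_{l+1}\setminus B_l$ has rank $x$, then $F(x)\ge q^{B_l}$. Given $s$ the rank is independent of $N$, so $p(s)\le\E(T_N(F(x))\mid s,x)$. Taking expectations gives (\ref{rankbound}).
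\end{proof}

From now on we let $N(t)$ be a walk on all the integers, moving up at rate $\rho$ and down at rate $1$. We call a step from $n$ to $n+1$ an arrival who finds $n$, and set $F_n=F_0$ for $n<0$. This does not affect $T_n$, since the tagged customer is gone by the time the walk hits $0$.

\medskip
\noindent{\bf Proof of Theorem~\ref{main}(b):}
Put $\kappa=f(0)-1>0$. Choose $\eta\in(0,1)$ so small that
\[
2u\min\{\eta,uw_n\}\le\tfrac\kappa2(n+1)w_n\quad\text{for all }n\ge0 .
\]
This is possible because the inequality holds for every $\eta$ once $n+1\ge4u^2/\kappa$.

Take any mechanism, with the ranks of Lemma~\ref{rank}. Let $r\le1$ be such that the event $H=\{\mathrm{rank}\le r\}$ has probability at most $\eta$, and let $q=F(r)$. The mean waiting time of a customer equals the mean number of completions during it. So $T_n(q)=n+1+O_n$, where $O_n$ is the mean number who overtake him. Starting from $n+1$, the walk spends mean time $u\rho^{(k-n-1)^+}$ at $k$. Therefore $O_n\le u\sum_{k\ge0}q_k\rho^{(k-n)^+}$, and
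\[
\sum_nw_nq_nO_n\le2u\sum_nq_n\sum_{k\ge n}w_kq_k\le2u\sum_nq_n\min\{\eta,uw_n\}.
\]
By (\ref{rankbound}) and the choice of $\eta$,
\[
\E(p(s);H)\le\sum_nw_nq_nT_n(q)\le(1+\tfrac\kappa2)\E(N+1;H).
\]

If $r=1$ is admissible, the equilibrium of Lemma~\ref{rank} earns at most $(1+\kappa/2)u=f(1)-\kappa u/2$. Otherwise choose $r$ so that $H$ has probability exactly $\eta$. By Lemma~\ref{cap} the revenue is at most
\[
\E(p(s);H)+f(0)\E(N+1;H^c)\le f(1)-\kappa\eta/2 .
\]
Since $\eta$ does not depend on the mechanism, $R^*<f(1)$.\hfill\rule{1ex}{1ex}

\subsection{When traffic is heavy}

By Theorem~\ref{revenue} and Lemma~\ref{rank}, part (c) follows from the next theorem.

\begin{theorem}\label{heavy}
$\displaystyle\limsup_{u\to\infty}\ u^{-3/2}\sup_FV(F)\le1$.
\end{theorem}

We first record the gambler's ruin formulas for the walk stopped at $0$ and $d\ge1$. Started at $1$, it stops at $d$ with probability $\rho^{d-1}(1-\rho)/(1-\rho^d)\le1/d$, and its mean duration is
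\[
\alpha_d=u-\frac{d\rho^{d-1}}{1-\rho^d}\le u .
\]
Started at $d-1$, its mean duration is
\[
\beta_d=\frac d{1-\rho^d}-u=d-1-\rho\alpha_d\le d-1,
\]
and it stops at $0$ with probability $(1-\rho)/(1-\rho^d)\le1/d+1/u$. Both means are nondecreasing in $d$. If $u\to\infty$ and $d/u\to x>0$, then
\[
\frac{\alpha_d}u\to\alpha(x)=1-\frac x{e^x-1},\qquad
\frac{\beta_d}u\to\beta(x)=x-\alpha(x).
\]
We put $\alpha(0)=\beta(0)=0$ and $\alpha(\infty)=1$. The derivatives are
\[
\alpha'(x)=\frac{xe^x-e^x+1}{(e^x-1)^2},\qquad
\beta'(x)=\frac{e^x(e^x-1-x)}{(e^x-1)^2}.
\]
They are positive and sum to one. Moreover,
\begin{equation}\label{key}
\beta'(x)\le e^x\alpha'(x),
\end{equation}
because $\sum_{k\ge2}x^k/k!\le\sum_{k\ge2}(k-1)x^k/k!$.

Fix a ranking and tag a customer who finds $n$ and has rank $r$. Later arrivals are ordinary when their rank exceeds $r$. Call the arrivals who find $n$ \emph{returns}, his own being return $0$. Let $Y_l$ be the number of ordinary arrivals strictly between his arrival and return $l$, with $Y_0=0$. For an integer $k\ge1$, let $g_n(r,k)$ be the expected number of returns $l\ge0$ with $Y_l<k$. Finally, put
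\[
\gamma(x)=2\sqrt{x/\pi}.
\]
The first lemma bounds the number of returns uniformly over rankings.

\begin{lemma}\label{cycles}
For every ranking and every set $I$ of $L$ consecutive integers,
\[
\sum_{n\in I}\int g_n(r,k)\,dF_n(r)\le L(1+\gamma(k))+2k\log(2u).
\]
\end{lemma}

\begin{proof}
Return $0$ contributes $L$. Consider the contribution of the $m$th arrival after the tagged one, $m\ge1$. The numbers found by successive arrivals form a random walk, with transition probabilities $Q$, say. Give each cycle $(x_0,\dots,x_{m-1})$ of integers the weight
\[
Q(x_0,x_1)Q(x_1,x_2)\cdots Q(x_{m-1},x_0),
\]
and attach independent ranks $r_h$ with distributions $F_{x_h}$. The contribution is the total weight of the event that $x_0\in I$ and $r_0$ is among the $k$ largest ranks. This measure is invariant under rotation of the cycle. Ties have probability zero, so at most $\min\{k,m\}$ of the $m$ rotations lie in the event. Hence the contribution is at most $\min\{k,m\}/m$ times the weight of the cycles that meet $I$.

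A cycle whose maximum and minimum differ by $\Delta$ has at most $L+\Delta$ translates that meet $I$. The cycles with $x_0=0$ correspond to the sequences of $m$ up-steps and $m$ down-steps that end with an up-step. Each has weight $(\theta/4)^m$, where $\theta=4\rho/(1+\rho)^2$. Their number is $\frac12\binom{2m}m\le4^m/(2\sqrt{\pi m})$. By the reflection principle, the sum of their values of $\Delta$ is at most $2\sum_{h\ge1}\binom{2m}{m+h}\le4^m$. The total contribution of all $m\ge1$ is thus at most
\[
\sum_{m\ge1}\frac{\min\{k,m\}}m\Big(\frac L{2\sqrt{\pi m}}+\theta^m\Big)
\le L\int_0^\infty\frac{\min\{k,x\}}{2\sqrt\pi\,x^{3/2}}\,dx-k\log(1-\theta).
\]
The integral equals $\gamma(k)$, and $1-\theta\ge(2u)^{-2}$.
\end{proof}

Fix $\delta\in(0,1/2)$ and an integer $K\ge1$. Let $L=\lceil\delta u\rceil$, and divide the queue lengths into \emph{cells} $I_j=\{jL,\dots,(j+1)L-1\}$. We take $u$ large enough that $u^{1/4}<L\le u$. Error terms below refer to $u\to\infty$. They may depend on $\delta$ and $K$, but on nothing else. The second lemma says that a cell with even a small share of ordinary customers acts as a barrier.

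\begin{lemma}\label{barrier}
Suppose that $\sum_{n\in I_j}(1-F_n(r))\ge u^{1/4}$. The probability that the walk, started at $jL$, reaches $(j+2)L$ with fewer than $(K+1)L$ ordinary arrivals on the way is $o(1)$. The same holds for the walk started at $(j+1)L$ and the target $(j-1)L$.
\end{lemma}

\begin{proof}
Let $H$ be the event that the target is reached. For $n\in I_j$ let $Z_n$ be the number of arrivals who find $n$ before this happens. After each crossing of the edge $\{n,n+1\}$ towards the target, the walk reaches the target without crossing back with probability at most $2/L$. On $H\cap\{Z_n<m\}$ one of the first $m$ such attempts succeeds, so this event has probability at most $2m/L$.

Take $m=\lceil u^{7/8}\rceil$ and give $n\in I_j$ the mass $1-F_n(r)$. By Markov's inequality, the probability that $H$ occurs and the states with $Z_n<m$ carry more than half the mass is at most $4m/L=o(1)$. On the rest of $H$, given the walk, the number of ordinary arrivals is a sum of independent indicators with mean at least $u^{9/8}/2$. By Chebyshev's inequality it is below $u^{9/8}/4$ with probability at most $8u^{-9/8}$. Finally, $u^{9/8}/4>(K+1)L$ for large $u$.
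\end{proof}

\noindent{\bf Proof of Theorem~\ref{heavy}:}
Write $\gamma_i=\gamma((i+1)\delta)$, and note that $w_n\le e^{-i\delta}/u$ for $n\in I_i$.

\smallskip
\emph{Step 1: Long queues.}
Each return starts an \emph{upper phase}, which lasts until the walk is back at $n$. It is followed by a \emph{lower phase}, which lasts until the next return, if there is one. By (\ref{leave}), the tagged customer can be present during the two phases after return $l$ only if $Y_l\le n$, and he is gone once the walk falls to $Y_l$. Given the past, his mean time is at most $u$ in the upper phase and at most $\beta_{n+1}\le n$ in the lower one. Thus $T_n(F(r))\le(u+n)g_n(r,n+1)$. By Lemma~\ref{cycles} with $k=(i+1)L$ and dominated convergence, the cells $i\ge K$ contribute at most $\xi+o(1)$ to $u^{-3/2}V(F)$, where
\[
\xi=\sum_{i\ge K}\delta e^{-i\delta}\big(1+(i+1)\delta\big)\gamma_i .
\]
For fixed $\delta$, $\xi\to0$ as $K\to\infty$.

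\smallskip
\emph{Step 2: Ordering the cells.}
For $0\le i<K$ choose $\tau_i$ such that
\[
\sum_{n\in I_i}(1-F_n(\tau_i))=u^{1/4},
\]
and put $\tau_i=-\infty$ for $i\ge K$. For $i<K$, the customers in $I_i$ with rank above $\tau_i$ have probability at most $u^{-3/4}$ and mean waiting time at most $KLu$. They contribute $O(u^{5/4})$ to $V(F)$ and can be ignored.

Let $i^+$ be the least $j\ge i+2$ with $\tau_j\ge\tau_i$, or $\infty$ if there is none. Let $i^-$ be the greatest $j$ with $0\le j\le i-2$ and $\tau_j\ge\tau_i$, or $-1$ if there is none. For a tagged customer with $n\in I_i$ and $r\le\tau_i$, Lemma~\ref{barrier} applies to the cells $i^+$ and $i^-$ when they exist.

\smallskip
\emph{Step 3: The time spent in a phase.}
Take such a customer, and condition on the past at a return $l$ with $Y_l\le n$.

Suppose that $j=i^+$ is finite, so $j<K$. In the upper phase, the mean time until the walk hits $n$ or $(j+2)L$ is at most $\alpha_{(j+2-i)L}$. For him to be present at $(j+2)L$, the walk must first reach $jL$ before $n$, which has probability at most $1/L$. It must then reach $(j+2)L$ with fewer than $(K+1)L$ ordinary arrivals, which has probability $o(1)$. His remaining wait then has mean at most $(K+1)Lu$. So his mean time in the upper phase is at most
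\[
u\,\alpha\big((i^++2-i)\delta\big)+o(u).
\]
This also holds when $i^+=\infty$.

For the lower phase put $z=\max\{\lfloor Y_l/L\rfloor,\ i^--1\}$, so $0\le z\le i$. The mean time until the walk hits $n+1$ or $zL$ is at most $\beta_{(i+1-z)L}$. If $z=\lfloor Y_l/L\rfloor$, he is gone when it hits $zL$. Otherwise $z=i^--1$. For him to be present at $zL$, the walk must reach $(i^-+1)L$ before $n+1$, which has probability at most $2/L$, and must then pass the barrier, which has probability $o(1)$. His remaining wait has mean at most $KLu$. So his mean time in the lower phase is at most
\[
u\,\beta\big((i+1-z)\delta\big)+o(u).
\]

\smallskip
\emph{Step 4: Summing over returns.}
Let $\Delta\alpha(d)=\alpha((d+1)\delta)-\alpha(d\delta)$, and define $\Delta\beta(d)$ likewise. Both lie in $[0,\delta]$. We have $\beta((i+1-z)\delta)=\sum_{j=z}^i\Delta\beta(i-j)$, and $j\ge z$ means that $Y_l<(j+1)L$ and $j\ge i^--1$. Hence
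\begin{align*}
\frac{T_n(F(r))}u\le{}& g_n(r,(i+1)L)\Big(\sum_{j=i}^{i^++1}\Delta\alpha(j-i)+o(1)\Big)\\
&+\sum_{j=\max\{0,i^--1\}}^{i}g_n(r,(j+1)L)\,\Delta\beta(i-j).
\end{align*}
By Lemma~\ref{cycles}, for $0\le j<K$,
\[
\sum_{n\in I_i}\int g_n(r,(j+1)L)\,dF_n(r)\le u^{3/2}\big(\delta\gamma_j+o(1)\big).
\]
Therefore $u^{-3/2}V(F)$ is at most $\xi+o(1)$ plus
\begin{equation}\label{pairs}
\sum_{i<K}\delta e^{-i\delta}\Big(\sum_{j=i}^{i^++1}\gamma_i\,\Delta\alpha(j-i)
+\sum_{j=\max\{0,i^--1\}}^{i}\gamma_j\,\Delta\beta(i-j)\Big).
\end{equation}

\smallskip
\emph{Step 5: Each pair of cells counts once.}
In the first inner sum keep only $i+2\le j<i^+$, and in the second only $i^-<j\le i-2$. This discards at most eight terms, each at most $\delta\gamma_i$. Every remaining term has $\tau_j<\tau_i$. So a pair of cells $h<h+d$ appears at most once in what remains of (\ref{pairs}). It contributes
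\[
\delta\gamma_he^{-h\delta}\Delta\alpha(d)\quad\text{if } i=h,
\qquad
\delta\gamma_he^{-(h+d)\delta}\Delta\beta(d)\quad\text{if } i=h+d .
\]
By (\ref{key}), the second quantity is at most $e^\delta$ times the first. Since $\sum_d\Delta\alpha(d)=1$, we obtain
\[
\limsup_{u\to\infty}u^{-3/2}\sup_FV(F)\le(e^\delta+8\delta)\sum_{h\ge0}\delta\gamma_he^{-h\delta}+\xi .
\]
Let $K\to\infty$ and then $\delta\to0$. The right-hand side tends to $\int_0^\infty\gamma(x)e^{-x}\,dx=1$.\hfill\rule{1ex}{1ex}

\subsection{When all customers are charged the same price}

With no information given to customers, a flat price guarantees at most $f(0)$; see \cite{HW}. Showing the queues changes the order of magnitude. The first formula below is essentially the threshold analysis of \cite{AY} and \cite{HH97}, and we prove it to make sure that all equilibria are covered.

\begin{theorem}\label{flat}
In the observable regime with no further messages, the supremum of the guarantees of flat prices is $R_{\rm flat}=\max_n\rho^nv_n$. As $\rho\to1$, $R_{\rm flat}/R^*\to\sqrt{2/(\pi e)}$.
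\end{theorem}

\begin{proof}
If the price is below $v_n$, the induction in the proof of Theorem~\ref{unique} shows that everybody who finds at least $n$ ordinary customers buys. In steady state a premium customer is then in service whenever more than $n$ customers are present, which has probability $\rho^{n+1}$. The fraction of time spent serving premium customers is $\rho$ times the fraction who buy. So at least a fraction $\rho^n$ buy.

Suppose that the price exceeds $v_n$, and let $B$ be the set of queue lengths above $n$. To compute $T_k(q^B)$ for $k\le n$, we may take the $k$ customers found to be ordinary. We then have the threshold system with room for $n+1$ ordinary customers, started with $k+1$. Hence $T_k(q^B)-1\le k+ua_k\le v_n$, and by Lemma~\ref{trap} there is an equilibrium in which at most a fraction $\rho^{n+1}$ buy. Thus a price in $(v_n,v_{n+1}]$ guarantees at most $\rho^{n+1}v_{n+1}$, and a price in $[0,v_0]$ at most $v_0$. This proves the formula.

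Let $a_n^\circ$ be the value of $a_n$ for arrival rate one. The steps of $S_l$ then have mean zero and variance two, so (\ref{kac}) and the central limit theorem give $a_n^\circ\sim\gamma(n)$. Thinning the arrivals shows that $a_n^\circ-(n+1)/u\le a_n\le a_n^\circ$. Hence $u^{-3/2}\rho^nv_n\to\gamma(x)e^{-x}$ whenever $n/u\to x\ge0$, and this quantity is at most a constant times $(1+n/u)e^{-n/u}$. The maximum of $\gamma(x)e^{-x}$ is $\sqrt{2/(\pi e)}$, attained at $x=1/2$. Theorem~\ref{main}(c) completes the proof.
\end{proof}

\section{Profit maximization: Heterogeneous customers}

Now let each customer have his own waiting cost $C$ per unit of time, known to him. The costs are independent and identically distributed on $[c_0,c_1]$, where $0<c_0\le c_1<\infty$. If the operator observes them, as in Section~4 of \cite{HW}, the distribution of a customer's message may depend on his cost as well as on $n$.

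\begin{corollary}
Whether or not the operator observes the costs, the optimal guarantee lies between $c_0R$ and $c_1R^*$. It is therefore of order $(1-\rho)^{-3/2}$ as $\rho\to1$. If the costs are observed, it is at least $\E(C)R$.
\end{corollary}

\begin{proof}
Multiply the prices of Theorem~\ref{unique} by $c_0$, or by $C$ if it is observed. The same induction shows that all buy. For the upper bound, take any mechanism and regard $(s,C)$ as the message and $p(s)/C$ as the price. This is a mechanism for homogeneous customers with the same equilibria, and each original payment is at most $c_1$ times the new one.
\end{proof}

\noindent{\bf Remark.} The cost-dependent prices of \cite{HW} earn at most $c_1u\log u$. So, when costs are bounded and bounded away from zero and traffic is heavy enough, an operator who shows the queues and observes no costs can guarantee more than those prices do.

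\end{document}
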